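# Designing Efficient Strategy-Proof Intervention under Income Effects with an Application to Flow Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The manager of a shared queue needs to know how each user trades rate against delay, but often cannot charge for service. Users can then pay only with their rates, and the resulting income effects put the problem outside the scope of Groves mechanisms. We show that exact efficiency and dominant-strategy truthfulness are nevertheless compatible when an intervention device takes up the capacity that users give up. Efficiency means Pareto efficiency given the device's rate, and the model is also the classical economy with one private and one public good. We prove three results. First, an efficient strategy-proof mechanism that serves everyone exists for any number of users, if types are one-dimensional and bounded, preferences are single-crossing, and service quality is a normal good. Second, for $n$ users from a common analytic family in which both goods are normal, and $n$ large, the device needs at most a fraction $e^{-cn}$ of the capacity and the rates are nearly equal. It needs no capacity if distinct types are at least $e^{-cn}$ apart. Third, for the power utility used in flow control, the exponential order is optimal. On any interval of types, every deterministic strategy-proof mechanism that serves everyone and treats equals equally wastes at least $e^{-Cn}$ at some profile.

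## I. Introduction

Consider a manager in charge of a link that several users share. Each user wants a high rate and a low delay, and only the user knows how it weighs the two. Compliant users would disclose this information and accept the rates assigned to them. Self-interested users may do neither.

Canzian, Xiao, Zame, Zorzi and van der Schaar [1] addressed both difficulties without money. They combined mechanism design with the intervention device of [2], which in a queue can send packets of its own. They showed that threats secure obedience. They also showed that, when adjacent types are close, no Bayesian incentive compatible mechanism attains the optimum of the manager's objective, and they proposed suboptimal mechanisms.

That objective selects one point of the Pareto frontier. A more basic question is whether private information forces the system off the frontier at all and, if so, how far.

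In economic terms, spare capacity is a public good and a user's rate is a private good. If utility were linear in the private good, the mechanisms of Clarke [3] and Groves [4] would select an efficient level in dominant strategies. In a queue it is not linear: giving up rate changes how much more a user is willing to give up. The efficient level thus depends on the payments, which in turn depend on the level. This is a long-recognized limitation of demand-revealing mechanisms [5].

We resolve this circularity for one-dimensional types and determine the order of the resulting waste. All mechanisms below are deterministic and use no prior.

- **Existence (Theorem 1).** Under single crossing and normality of the public good, an efficient strategy-proof mechanism exists for every number of users and all compact type sets. The device absorbs the surplus, as the center does in a Groves mechanism.
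- **Exponentially small intervention (Theorem 2).** For a common analytic family of preferences with both goods normal, and large $n$, the surplus can be held below $e^{-cn}$. On type sets with spacing at least $e^{-cn}$ it can be eliminated.
- **A matching lower bound (Theorem 3).** For the utility of [1] on any interval, and every $n\ge2$, strategy-proofness and equal treatment force a waste of at least $e^{-Cn}$.

Our mechanisms do not attain the geometric-mean benchmark of [1]. Those of Theorem 2 approach a different point of the frontier, the efficient allocation with equal rates.

Earlier extensions of Groves mechanisms mostly restrict the income effects. Bergstrom and Cornes [6] treat preferences for which the efficient public good level is independent of the distribution of the private good. Ma, Meir and Parkes [7] treat parallel domains, on which willingness to pay is unaffected by payments, and prove dictatorship theorems for rich domains outside that class. Wagner and Meir [8] allow a nonlinear value of money, but optimize the public decision before incentive payments are charged. On large preference domains, strategy-proofness in public good economies leads to dictatorship [9].

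The closest positive result is that of Baisa [10]. He constructs an efficient dominant-strategy multi-unit auction for two bidders with one-dimensional types and positive wealth effects. We owe to that work the idea of pairing one-dimensional types with normality. To our knowledge, no such result was available for a public decision with arbitrarily many agents.

A second literature studies the surplus under quasi-linear utility. It can vanish for quadratic valuations [11], but a mixed-difference obstruction generally prevents this [12], [13]. For the assignment of identical objects, rebates based on the other agents' reports make it exponentially small [14], [15]. We use both ideas. The new difficulty is that, with income effects, every rebate changes the efficient decision and hence the payments. We control this feedback with an iteration modeled on Neishtadt's averaging method [16]. Table I summarizes the comparison.

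**Table I. Comparison of incentive schemes.**

| Scheme | Preferences | Agents | Incentives | Outcome |
|---|---|---|---|---|
| Groves [3], [4] | quasi-linear | any number | dominant strategies | efficient, given the surplus |
| Baisa [10] | one parameter, normal goods | two bidders | dominant strategies | efficient auction |
| Intervention [1] | one parameter | any number | Bayesian | benchmark missed for close types |
| This work | one parameter, single-crossing, normal | any number | dominant strategies | efficient, given the surplus |

Section II presents the model. Section III constructs efficient strategy-proof mechanisms, and Section IV reduces their intervention. Section V applies the results to flow control and gives the lower bound. Section VI concludes.

## II. A coordination mechanism for a shared queue

An M/M/1 queue of capacity $\mu$ serves $n\ge2$ users with rates $d_i$ and an intervention device with rate $d_0$. We use the normalized variables
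$$x_i=\frac{nd_i}{\mu}\quad(i\ge1),\qquad x_0=\frac{d_0}{\mu},\qquad s=1-x_0-\frac1n\sum_{i=1}^n x_i .$$
Thus $s$ is the spare fraction of the capacity, and the mean delay is $1/(\mu s)$.

An *allocation* is a vector $(x_1,\dots,x_n,s)$ with all $x_i>0$ and $0<s\le1$, so every user is served. It is *feasible* if $x_0\ge0$. User $i$ has a private type $\theta_i$ in a compact set $T_i\subset\mathbb R$ and utility $U_i(x_i,s,\theta_i)$. We call $(x_i,s)$ its *bundle*.

### A. Assumptions on utilities

**A1:** $U_i:[0,\infty)^2\times T_i\to[0,\infty)$ is continuous and vanishes exactly when $xs=0$. For $x,s>0$ it is strictly increasing in $x$ and $s$, and unbounded in $x$.

For $s,v>0$, let $e_i(s,v,\theta)$ be the rate at which type $\theta$ obtains utility $v$. This function is continuous and tends to infinity as $s\to0$.

**A2 (single crossing):** If $s'\ge s$ and type $\theta$ weakly prefers the positive bundle $(x',s')$ to the positive bundle $(x,s)$, then so does every higher type.

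**A3 (normality):** For $s<s'$, the difference $e_i(s,v,\theta)-e_i(s',v,\theta)$ is nondecreasing in $v$.

Assumption A2 says that higher types care more about delay. Assumption A3 says that a user who is better off will give up at least as much rate for a given reduction in delay.

Assumption A2 has a mirror form. If $s'\ge s$ and type $\theta$ weakly prefers $(x,s)$ to $(x',s')$, then so does every lower type. Otherwise, decreasing $x'$ slightly and applying A2 gives a contradiction.

### B. Efficiency and waste

The fraction of capacity needed to deliver utilities $v=(v_i)$ with spare capacity $\sigma$ is
$$\Gamma(\sigma;v,\theta)=\sigma+\frac1n\sum_{i=1}^n e_i(\sigma,v_i,\theta_i).$$

**Definition 1.** Let an allocation give utilities $v$ at the profile $\theta$. It is *efficient* if $s$ minimizes $\Gamma(\cdot\,;v,\theta)$ over $(0,1]$. If it is feasible, its *waste* is $W=1-\min_\sigma\Gamma(\sigma;v,\theta)$.

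We have $W\ge x_0$, with equality exactly for efficient allocations. A feasible allocation is efficient if and only if the users cannot obtain a Pareto improvement without lowering $x_0$. If the device's packets are delay-insensitive background traffic, this is Pareto optimality for all $n+1$ flows. If they are dummy packets, $x_0$ is the entire loss.

### C. Information revelation and action enforcement

A *mechanism* assigns an allocation to each reported profile. It is feasible or efficient if all its allocations are. It is *strategy-proof* if
$$U_i(x_i(\theta),s(\theta),\theta_i)\ge U_i(x_i(u,\theta_{-i}),s(u,\theta_{-i}),\theta_i)$$
for all $i$, $\theta$ and $u\in T_i$. It is *anonymous* if permuting the reports permutes the rates and leaves $s$ unchanged.

Actions are enforced by a threat, as in [1]. The device sends at rate $\mu x_0$ if all users obey, and at rate $\mu$ otherwise. A user who disobeys saturates the queue and obtains zero utility. For a feasible strategy-proof mechanism, honesty and obedience therefore form an ex post equilibrium, and hence a Bayesian equilibrium under every prior. It remains to design the allocations.

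## III. Efficient strategy-proof direct mechanisms

### A. An algorithm for finite type sets

Let $a_i=\min T_i$ and suppose that the sets $T_i$ are finite. If $\theta_i>a_i$, let $\theta^i$ be the profile obtained by lowering $\theta_i$ one step.

**Algorithm 1.** Fix $h_1,\dots,h_n>0$. Visit the profiles in increasing order of the sum of the ranks of their types. At the profile $\theta$:

1. Set $v_i(\theta)=h_i$ if $\theta_i=a_i$. Otherwise set $v_i(\theta)=U_i(x_i(\theta^i),s(\theta^i),\theta_i)$.
2. Let $s(\theta)$ be the largest minimizer of $\Gamma(\cdot\,;v(\theta),\theta)$ on $(0,1]$.
3. Set $x_i(\theta)=e_i(s(\theta),v_i(\theta),\theta_i)$.

Each user is promised what it would obtain by understating its type by one step. The manager then keeps these promises with as little capacity as possible. The promises depend only on earlier profiles, so no fixed point is needed.

**Lemma 1.** *Under A1–A3, if $\theta_j>a_j$, then $s(\theta)\ge s(\theta^j)$ and $v_i(\theta)\ge v_i(\theta^j)$ for all $i\ne j$.*

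*Proof.* We use induction on the sum of the ranks. Write $\theta'=\theta^j$ and fix $i\ne j$.

If $\theta_i=a_i$, both utilities equal $h_i$. Otherwise compare the bundles of $i$ at $\theta^i$ and at $(\theta^i)^j=(\theta')^i$. By induction, the first has weakly more spare capacity and is weakly preferred by the type just below $\theta_i$. By A2 it is weakly preferred by $\theta_i$. This says that $v_i(\theta)\ge v_i(\theta')$.

Now put $s'=s(\theta')$ and let $\sigma<s'$. We claim that, for every $i$,
$$e_i(\sigma,v_i(\theta),\theta_i)-e_i(s',v_i(\theta),\theta_i)\ \ge\ e_i(\sigma,v_i(\theta'),\theta'_i)-e_i(s',v_i(\theta'),\theta'_i).\tag{1}$$
For $i\ne j$ this is A3. For $i=j$, both subtracted terms equal $x_j(\theta')$. Type $\theta'_j$ is indifferent between $(x_j(\theta'),s')$ and $(e_j(\sigma,v_j(\theta'),\theta_j'),\sigma)$. By A2, type $\theta_j$ weakly prefers the former, which gives it utility $v_j(\theta)$. This proves (1).

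Averaging (1) over $i$ gives
$$\Gamma(\sigma;v(\theta),\theta)-\Gamma(s';v(\theta),\theta)\ge\Gamma(\sigma;v(\theta'),\theta')-\Gamma(s';v(\theta'),\theta')\ge0.$$
The largest minimizer at $\theta$ is therefore at least $s'$. ∎

### B. Existence for arbitrary type sets

Let $(\underline x,\underline s)$ be the allocation that Algorithm 1 computes at the lowest profile. It depends only on $h$ and on the lowest types, so it is also defined for infinite type sets.

**Theorem 1.** *Assume A1–A3, and let the $T_i$ be any compact sets. For every $n$ and all $h_i>0$ there is an efficient strategy-proof mechanism such that, at every profile,*

1. *$0<x_i\le\underline x_i$ and $s\ge\underline s$;*
2. *each user weakly prefers its bundle to $(\underline x_i,\underline s)$.*

*The mechanism is feasible if the $h_i$ are small enough. It can be taken anonymous if all users have the same $T_i$, $U_i$ and $h_i$.*

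*Proof.* See Appendix A.

*Interpretation:* When one user reports a greater concern for delay, the delay falls and the other users become better off. By normality they are then willing to pay more for low delay. The income effects thus reinforce the report, and this preserves the monotonicity that truthfulness requires.

Theorem 1 needs neither smoothness nor convexity. It may, however, leave a large share of the capacity to the device.

## IV. Mechanisms with exponentially small intervention

Suppose that all users have the same utility function $U$ and types in $I=[a,b]$. The function $U$ of the normalized bundle stays fixed as $n$ grows. Let $M=U_s/U_x$ be the marginal rate of substitution.

**A4:** $U$ is real-analytic on a neighborhood of $(0,\infty)^2\times I$. On this product set, $U_x>0$, $U_s>0$, $M_\theta>0$, $M_x\ge0$ and $M_s<0$.

This is a smooth form of single crossing, with both goods normal. It holds, for example, for $xs^\theta$, $xe^{-\theta/s}$ and $s^\theta\log(1+x)$ when $a>0$.

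Since $\partial_se=-M$ and $\partial_s^2e=MM_x-M_s>0$, a feasible allocation is efficient exactly when it satisfies Samuelson's condition
$$\frac1n\sum_{i=1}^nM(x_i,s,\theta_i)=1.\tag{2}$$

For a probability measure $\nu$ on $I$, let $s^*(\nu)$ solve
$$\int M(1-s,s,u)\,d\nu(u)=1.$$
The left side is strictly decreasing in $s$. A solution exists for $\nu=\delta_u$ because, by A1, $U(1-s,s,u)$ has an interior maximum. Hence $s^*(\nu)$ is well defined and lies between $s^*(\delta_a)$ and $s^*(\delta_b)$.

Write $\nu_\theta=\frac1n\sum_i\delta_{\theta_i}$. Giving every user the rate $1-s^*(\nu_\theta)$ yields the unique efficient allocation with equal rates and $x_0=0$.

**Theorem 2.** *Assume A1 and A4. There are $c,C,n_0>0$, depending only on $U$ and $I$, such that the following hold for all $n\ge n_0$.*

1. *On the type set $I$ there is an anonymous, feasible, efficient and strategy-proof mechanism with $x_0\le e^{-cn}$ at every profile.*
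2. *On any type set $T\subset I$ whose distinct points are at least $e^{-cn}$ apart, there is such a mechanism with $x_0=0$ at every profile.*

*In both cases $|s-s^*(\nu_\theta)|\le C/n$ and $|x_i-(1-s^*(\nu_\theta))|\le C/n$.*

*Proof.* See Appendix B.

*Interpretation:* A report moves the delay by order $1/n$, so relative rate differences of that order suffice to deter lying. The surplus is returned through terms that depend only on the other users' reports. Returning it changes the efficient delay, which creates a new and smaller surplus. Analyticity allows a number of such rounds proportional to $n$, each of which halves the error bound.

By part 2, types can be reported with a number of bits proportional to $n$ while the outcome remains exactly Pareto optimal and the device stays silent in equilibrium.

## V. Application to flow control

### A. Formulation of the flow control problem

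In [1], user $i$ maximizes the power $d_i^{t_i}(\mu-\sum_{j=0}^nd_j)$. With $\theta_i=1/t_i$, this represents the same preferences over allocations as
$$U(x_i,s,\theta_i)=x_is^{\theta_i}.\tag{3}$$
We take $\theta_i\in[a,b]$ with $0<a<b$. Here $e=vs^{-\theta}$ and $M=\theta x/s$, so A1–A4 hold. Condition (2) becomes $s=\frac1n\sum_i\theta_ix_i$.

Theorem 1 has an explicit form in this case. Choose $h$ so that $\underline x_i=1/(1+b)$ and $\underline s=a/(1+b)$. Minimality of $s$ gives $s\le\frac1n\sum_i\theta_ix_i\le b/(1+b)$, so the mechanism is feasible. For every $n$, each user is then at least as well off as with rate $\mu/(n(1+b))$ and delay $(1+b)/(a\mu)$.

### B. The least possible waste

A mechanism *treats equals equally* if users with equal types receive equal rates. For a finite type set, the *bin size* $\beta$ is the largest gap between consecutive types. For an interval we put $\beta=0$.

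**Theorem 3.** *Let the utility be (3). Let the common type set be $[a,b]$ or a finite subset containing $a$ and $b$. There is a constant $C$, depending only on $a$ and $b$, such that for every $n\ge2$, every feasible strategy-proof mechanism that treats equals equally satisfies*
$$\sup_\theta W(\theta)+\beta\ \ge\ e^{-Cn}.$$

*Proof.* See Appendix C.

The mechanism in Theorem 3 need not be efficient, continuous or anonymous.

### C. Results

Theorems 2 and 3 together give the following.

**Corollary 1.** *Let the utility be (3), with $0<a<b$. Consider feasible strategy-proof mechanisms that treat equals equally.*

1. *On $[a,b]$, the least worst-case waste is $e^{-\Theta(n)}$ as $n\to\infty$. This order is attained by an efficient mechanism.*
2. *On $[a,b]$, for every $n\ge2$, each efficient mechanism has $x_0>0$ at some profile.*
3. *There are $c,C>0$ with the following property for large $n$. On a uniform grid from $a$ to $b$ with bin size $\beta$, an efficient mechanism with $x_0\equiv0$ exists if $\beta\ge e^{-cn}$, and none exists if $\beta<e^{-Cn}$.*

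The mechanisms proposed in [1] use intervention only as a threat. On an interval of types, exact efficiency in this class of mechanisms also requires intervention on the equilibrium path, although an exponentially small amount is enough.

## VI. Conclusion

Income effects do not prevent efficient dominant-strategy provision of a public good when types are one-dimensional and single crossing and normality hold. In a shared queue, a user's rate can serve as money and the intervention device can collect the surplus. For power utilities on a bounded interval of types, and under equal treatment, the unavoidable waste is exponentially small in the number of users and never zero.

We have not determined the constant in the exponent, or whether the lower bound extends to non-dictatorial mechanisms that treat equals unequally. Multidimensional types and networks of queues are also outside our results.

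## Appendix A. Proof of Theorem 1

*Finite type sets.* Algorithm 1 is efficient by construction, and anonymous when its data are symmetric.

Fix $i$ and $\theta_{-i}$. Let $b_1,\dots,b_m$ be the bundles of $i$ in increasing order of its report. By Lemma 1 their spare capacities are nondecreasing. By construction, the $(k+1)$-st type is indifferent between $b_k$ and $b_{k+1}$.

By A2 and its mirror form, types of rank at least $k+1$ weakly prefer $b_{k+1}$ to $b_k$. Types of rank at most $k+1$ weakly prefer $b_k$ to $b_{k+1}$. Chaining these comparisons shows that the $l$-th type weakly prefers $b_l$ to every other bundle. This is strategy-proofness.

Lemma 1 also gives $s\ge\underline s$. The lowest type is indifferent between $b_1$ and $(\underline x_i,\underline s)$. Hence the rate in $b_1$ is at most $\underline x_i$, and by A2 every type weakly prefers $b_1$ to $(\underline x_i,\underline s)$. Property 2 follows from strategy-proofness. Consecutive bundles lie on a common indifference curve, so their rates are nonincreasing. This gives property 1.

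*Compact type sets.* Property 2 and $s\le1$ imply
$$x_i\ge\delta_i:=\min_{u\in T_i}e_i\big(1,U_i(\underline x_i,\underline s,u),u\big)>0.$$
Consider all maps from $\prod_iT_i$ to $\prod_i[\delta_i,\underline x_i]\times[\underline s,1]$. They form a compact space in the product topology.

Each incentive inequality, each efficiency inequality $\Gamma(s;v,\theta)\le\Gamma(\sigma;v,\theta)$, each instance of property 2, and each anonymity identity defines a closed set. Finitely many of these conditions involve only finitely many types. They can be satisfied by running Algorithm 1 on those types together with the $a_i$, using a common finite set in the symmetric case. By compactness, all the conditions can be satisfied at once.

*Feasibility.* Choose $\varepsilon>0$ with $U_i(\varepsilon,1,u)\le U_i(\frac12,\frac12,u)$ for all $i$ and $u\in T_i$. For each fixed $\sigma$, the cost $\Gamma(\sigma;h,(a_i))$ tends to $\sigma$ as $h\to0$. Its minimum therefore tends to zero, and so $\underline x_i\le\varepsilon$ for small $h$.

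Then $v_i(\theta)\le U_i(\frac12,\frac12,\theta_i)$ at every profile. By efficiency,
$$s+\frac1n\sum_ix_i\le\Gamma\big(\tfrac12;v(\theta),\theta\big)\le1.\qquad∎$$

## Appendix B. Proof of Theorem 2

Constants, including those in $O(\cdot)$, do not depend on $n$. We use two standard facts about bounded holomorphic maps between complex Banach spaces.

- Cauchy's estimates bound their first and second derivatives on smaller balls.
- The contraction proof of the implicit function theorem gives radii and bounds that depend only on these estimates and on the norm of the inverse derivative.

All our equations are invariant under complex conjugation. By uniqueness, their solutions are real at real arguments.

### Step 1: Incentives for one user

Suppose that the report $u$ leads to spare capacity $\sigma(u)$. Let $x=\mathcal X(p,\sigma)$ solve
$$x'(u)=-M(x(u),\sigma(u),u)\,\sigma'(u),\qquad x(a)=p.\tag{4}$$
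For real data and a true type $\tau$,
$$\frac{d}{du}U(x(u),\sigma(u),\tau)=U_x\cdot\big[M(x(u),\sigma(u),\tau)-M(x(u),\sigma(u),u)\big]\sigma'(u).\tag{5}$$
Since $M_\theta>0$, truthful reporting is optimal whenever $\sigma'\ge0$.

Let $\Omega_\rho$ be the set of complex numbers at distance less than $\rho$ from $I$. Let $H^\infty(\Omega_\rho)$ be the space of bounded holomorphic functions on it, with the supremum norm. Put
$$\Lambda=\{(1-s,s):s^*(\delta_a)\le s\le s^*(\delta_b)\}.$$

In terms of $V(u)=U(x(u),\sigma(u),u)$, equation (4) reads
$$V'=U_\theta\big(e(\sigma,V,u),\sigma,u\big),\qquad V(a)=U(p,\sigma(a),a).$$
This form does not involve $\sigma'$, and a constant $\sigma$ gives $x\equiv p$. Picard iteration and Gronwall's inequality along segments starting at $a$ therefore give $\rho_0,r_0>0$ with the following property. For every $\rho\le\rho_0$, the map $\mathcal X$ is holomorphic from the $r_0$-neighborhood of $\Lambda$ in $\mathbb C\times H^\infty(\Omega_\rho)$ to $H^\infty(\Omega_\rho)$, with a bound independent of $\rho$. We take $\rho_0,r_0$ so small that $M$ is holomorphic and bounded near all the arguments used below.

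At a constant pair $(p,\sigma)$, write $M(u)=M(p,\sigma,u)$. Linearizing (4) and integrating by parts gives the derivative of $\mathcal X$:
$$\dot x(\tau)=\dot p-M(\tau)\dot\sigma(\tau)+M(a)\dot\sigma(a)+\int_a^\tau M_\theta(u)\dot\sigma(u)\,du.\tag{6}$$

### Step 2: An exponentially accurate solution

Put $\Omega=\Omega_{\rho_0}$ and let $E$ be the dual of $H^\infty(\Omega)$. The evaluation functional $\delta_u$ has norm one and depends holomorphically on $u\in\Omega$. Let $\mathcal P\subset E$ be the set of probability measures on $I$, and let $\mathcal N_r$ be its open $r$-neighborhood, which is convex.

We seek a function $w=(X,S)$ of the type distribution. Here $S$ is the spare capacity and $X$ is the rate of the lowest type. The effect of replacing a report $\tau$ by $u$ is
$$\Delta w(\nu)(u,\tau)=w\Big(\nu+\frac{\delta_u-\delta_\tau}{n}\Big)-w(\nu).$$

For $(X,S)\in\mathbb C^2$ near $\Lambda$ and small $D=(D_1,D_2)\in H^\infty(\Omega^2)^2$, define
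$$x(\tau)=\mathcal X\big(X+D_1(a,\tau),\,S+D_2(\cdot,\tau)\big)(\tau),$$
$$\Phi(\nu,(X,S),D)=\Big(\nu[x]+S-1,\ \ \nu[M(x(\cdot),S,\cdot)]-1\Big).$$
The two components represent the capacity balance and condition (2). The map $\Phi$ does not depend on $n$.

For $\nu\in\mathcal P$, it vanishes at $(X,S)=(1-s^*(\nu),s^*(\nu))$ and $D=0$. It is holomorphic and bounded on balls of a fixed radius around these points. Its Jacobian in $(X,S)$ there is
$$\begin{pmatrix}1&1\\ \nu[M_x]&\nu[M_s]\end{pmatrix},\tag{7}$$
whose determinant is negative and bounded away from zero.

The function $s^*$ is Lipschitz on $\mathcal P$ in the norm of $E$, so the local implicit functions agree on overlaps. We obtain $r,B>0$ and a holomorphic map $\Psi$ on $\mathcal N_r\times\{\|D\|<r\}$ such that
$$\Phi(\nu,\Psi(\nu,D),D)=0.$$
The map $\Psi$ is bounded by $B$ and is $B$-Lipschitz in $D$.

Fix $L>\max\{2,8B,4B/r\}$ and put $r_k=r-kL/n$. Define $w^k$ on $\mathcal N_{r_k}$ by
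$$w^0=\Psi(\cdot,0),\qquad w^{k+1}(\nu)=\Psi(\nu,\Delta w^k(\nu)).$$

Suppose that $f$ is holomorphic and bounded by $m$ on $\mathcal N_{r_k}$. The ball of radius $L/n$ around any point of $\mathcal N_{r_{k+1}}$ lies in $\mathcal N_{r_k}$. The shifts in $\Delta$ have norm at most $2/n$. The Schwarz lemma thus gives $\|\Delta f\|\le4m/L$ on $\mathcal N_{r_{k+1}}$. Consequently the iteration is well defined and
$$\sup_{\mathcal N_{r_{k+1}}}|w^{k+1}-w^k|\le2B\,2^{-k}.$$

Let $N=\lfloor rn/(2L)\rfloor$ and $w=(X,S)=w^N$. Since $\Phi(\nu,w^{N+1}(\nu),\Delta w^N(\nu))=0$, there is $c_1>0$ such that, for large $n$,
$$|\Phi(\nu,w(\nu),\Delta w(\nu))|\le\epsilon:=e^{-c_1n}\qquad\text{on }\mathcal N_{r/3}.\tag{8}$$

Both $w^{N-1}$ and $w^N$ are bounded by $B$ on $\mathcal N_{r/2}$. Their differences $\Delta w^{N-1}$ and $\Delta w^N$ are therefore $O(1/n)$ on $\mathcal N_{r/3}$. It follows that $w-w^0$ and its derivative are $O(1/n)$ on $\mathcal N_{r/4}$.

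Choose a small $\rho'>0$, independent of $n$, and put $\Omega'=\Omega_{\rho'}$. For $\theta\in(\Omega')^n$ we then have $\nu_\theta\in\mathcal N_{r/4}$, and $w^0(\nu_\theta)$ is within $r_0/2$ of $\Lambda$. Define
$$\tilde s(\theta)=S(\nu_\theta),\qquad p(\theta_{-i})=X(\nu_{(a,\theta_{-i})}),\qquad \tilde x_i(\theta)=\mathcal X\big(p(\theta_{-i}),\tilde s(\cdot,\theta_{-i})\big)(\theta_i).$$

Because $\nu_\theta+(\delta_u-\delta_{\theta_i})/n=\nu_{(u,\theta_{-i})}$, inequality (8) says that $(\tilde x,\tilde s)$ satisfies both the capacity balance and (2) up to $\epsilon$. Each $(\tilde x_i,\tilde s)$ is within $O(1/n)$ of $w^0(\nu_\theta)$.

Differentiating the equations for $w^0$ gives, at real profiles,
$$\partial_i\tilde s=\frac1n\left(\frac{M_\theta(w^0(\nu_\theta),\theta_i)}{\nu_\theta[M_x-M_s]}+O(1/n)\right)\ge\frac{c_2}{n}\tag{9}$$
for some $c_2>0$.

### Step 3: Proof of part 2

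At each real profile, add a common constant to all the $\tilde x_i$ and another constant to $\tilde s$, so that the capacity balance and (2) hold exactly. The Jacobian of these two equations is (7) up to $O(1/n)$. Hence the corrections exist, are $O(\epsilon)$, and are symmetric in the reports.

Before the correction, (5) and (9) show that reporting $u$ instead of $\tau$ loses at least $c_3(u-\tau)^2/n$ in utility, for some $c_3>0$. The correction changes utilities by $O(\epsilon)$. If $|u-\tau|\ge\epsilon^{1/3}$ and $n$ is large, the loss remains positive. This proves part 2 for any $c\le c_1/3$.

### Step 4: Proof of part 1

Let $\mathcal H=H^\infty((\Omega')^n)$. For small $(\kappa,g)\in\mathbb C\times\mathcal H$, set
$$s=\tilde s+g,\qquad x_i=\mathcal X\big(p(\theta_{-i})-\kappa,\ s(\cdot,\theta_{-i})\big)(\theta_i),$$
$$F(\kappa,g)=\frac1n\sum_iM(x_i,s,\theta_i)-1,\qquad G(\kappa,g)=\frac1n\sum_ix_i+s-1.$$
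These maps into $\mathcal H$ are holomorphic and uniformly bounded on a ball of fixed radius. At the origin both have norm at most $\epsilon$.

For a given $\theta$, write $M(u)=M(w^0(\nu_\theta),u)$. Let $M^i,M_x^i,M_s^i$ be the values of $M$ and its derivatives at $(w^0(\nu_\theta),\theta_i)$. Note that $\frac1n\sum_iM^i=1$. Define
$$K_ig(\theta)=M(a)g(a,\theta_{-i})+\int_a^{\theta_i}M_\theta(u)g(u,\theta_{-i})\,du,$$
$$A=\frac1n\sum_i(M_x^iM^i-M_s^i),\qquad K=\frac1{nA}\sum_iM_x^iK_i,\qquad m=\frac1{nA}\sum_iM_x^i.$$
By (6), the derivatives of $F$ and $G$ at the origin are, up to $O(1/n)$ in operator norm,
$$(\kappa,g)\mapsto-A\,(g-Kg+\kappa m),\qquad(\kappa,g)\mapsto-\kappa+\frac1n\sum_iK_ig.\tag{10}$$

At a real profile, $K_i$ integrates against a positive measure of mass $M^i$. Hence $K$ integrates against a positive measure of mass
$$\frac{\sum_iM_x^iM^i}{\sum_i(M_x^iM^i-M_s^i)}\le\gamma<1.$$
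Here $\gamma$ is independent of $n$, because $M_s$ is negative and bounded away from zero on the relevant compact set.

At a complex profile, with integration along segments, the total variation exceeds this bound by at most $O(\rho')$. We choose $\rho'$ so small that $\|K\|\le(1+\gamma)/2$. Then $\partial_gF(0,0)$ has a uniformly bounded inverse for large $n$.

Take $\kappa=\sqrt\epsilon$. The implicit function theorem gives a solution of $F(\kappa,g)=0$ with
$$g=-\kappa\sum_{k\ge0}K^km+O(\epsilon+\kappa/n+\kappa^2).$$
By uniqueness, $g$ is symmetric. The leading term is nonpositive on $I^n$. The second formula in (10) therefore gives, on $I^n$,
$$-O(\kappa)\le G(\kappa,g)\le-\kappa+O(\epsilon+\kappa/n+\kappa^2)<0.$$
Thus $x_0=-G$ lies between $0$ and $O(\sqrt\epsilon)$. The mechanism is efficient because $F=0$.

Finally, Cauchy's estimate gives $\partial_ig=O(\sqrt\epsilon)$ on $I^n$. By (9), $\partial_is>0$ for large $n$, and (5) proves strategy-proofness.

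In Steps 3 and 4 the bundles moved by $O(\sqrt\epsilon)$, so they remain within $O(1/n)$ of the equal-rate allocation. The theorem follows with $c=c_1/3$. ∎

## Appendix C. Proof of Theorem 3

We compare the mechanism with an analytic reference solution that balances capacity whenever some user has a given base type $\lambda$. We show that the reference solution has an imbalance at another profile, and that the mechanism inherits it.

All constants depend only on $a$ and $b$. Put $b'=(a+b)/2$. We will fix $r\in(0,1/4]$ with $(1+r)b'\le b$, and then choose $\lambda\in[a,b']$.

### Step 1: Three approximate equations

Let $\omega=\sup W$. If the type set is finite, extend the mechanism to $[a,b]^n$ by rounding each report down. For $\xi\in[0,r]^n$, write
$$\theta_i=\lambda(1+\xi_i),\qquad x_i=\frac{e^{\lambda y_i}}{1+\lambda},\qquad s=\frac{\lambda e^z}{1+\lambda}.$$
User $i$ then ranks bundles by $y_i+(1+\xi_i)z$. Define
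$$P=\frac1n\sum_i\frac{e^{\lambda y_i}-1}{\lambda}+e^z-1,\qquad Q=e^z-1-\frac1{(1+\lambda)n}\sum_i\xi_ie^{\lambda y_i}.$$
Direct substitution gives
$$x_0=-\frac{\lambda P}{1+\lambda},\qquad s-\frac1n\sum_i\theta_ix_i=\frac{\lambda}{1+\lambda}\big((1+\lambda)Q-\lambda P\big).\tag{11}$$

We have $0\le x_0\le\omega$. At a profile of actual types, let
$$k(\tau)=se^\tau+\frac1n\sum_ix_ie^{-\theta_i\tau}.$$
This is the capacity needed to give the same utilities with spare capacity $se^\tau$. Thus $k(0)\le1$ and $k\ge1-\omega$. Also $k''=O(1)$ on $[-1,1]$. Taking $\tau=\pm\sqrt\omega$ shows that $k'(0)=s-\frac1n\sum_i\theta_ix_i$ is $O(\sqrt\omega)$. Rounding adds an error of at most $\beta$.

By (11),
$$|P|,\ |Q|\le\epsilon:=C_0(\sqrt\omega+\beta)\tag{12}$$
for a large constant $C_0$. We may assume $\epsilon\le1/4$. Feasibility gives $\frac1n\sum_ie^{\lambda y_i}\le1+\lambda$, so the bound on $Q$ implies $|z|\le1$.

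Put
$$J_iz=\int_0^{\xi_i}z(u,\xi_{-i})\,du-\xi_iz(\xi).$$
On an interval of types, strategy-proofness makes $y_i+(1+\xi_i)z$ convex in $\xi_i$, with subgradient $z$. Hence
$$y_i+z=(y_i+z)(0,\xi_{-i})+J_iz.\tag{13}$$

On a finite type set, the incentive inequalities for adjacent types $\tau<\tau'$ show that $z$ increases by some $\Delta z\ge0$. They also show that $y_i$ changes by $-\eta\,\Delta z$ for some $\eta\in[\tau/\lambda,\tau'/\lambda]$. Identity (13) corresponds to $\eta=\tau'/\lambda$. The total increase of $z$ is at most $2$, so (13) holds up to $2\beta/a$. We take $C_0\ge2/a$, so that this error is at most $\epsilon$.

### Step 2: The reference solution

In this step $\lambda$ ranges over the complex rectangle
$$\mathcal D=\{-\tfrac12<\operatorname{Re}\lambda<b+1,\ |\operatorname{Im}\lambda|<1\}.$$
We work in the Banach algebra of power series $f=\sum_\alpha f_\alpha\xi^\alpha$ with norm $\|f\|=\sum_\alpha|f_\alpha|\rho^{|\alpha|}$. On it $\|J_i\|\le\rho$.

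Let $\Pi f$ be the sum of the terms of $f$ that contain all $n$ variables. To form $R_if$, keep the terms that do not contain $\xi_i$, and multiply each by $n/l$, where $l$ is the number of variables absent from that term. Then
$$\frac1n\sum_iR_if=f-\Pi f,\qquad\frac1n\sum_i\|R_if\|=\|f-\Pi f\|.$$
In particular, $\|R_if\|\le\|f\|$ for symmetric $f$.

Consider tuples $y=(y_1,\dots,y_n)$ with $\max_i\|y_i\|\le\delta$, such that permuting the variables permutes the $y_i$. Let $\varphi(y)=(e^{\lambda y}-1-\lambda y)/\lambda$, which is entire in $\lambda$. Define the symmetric series
$$z=\log\Big(1+\frac1{(1+\lambda)n}\sum_i\xi_ie^{\lambda y_i}\Big),\qquad B=z+1-e^z-\frac1n\sum_i\big(J_iz+\varphi(y_i)\big),$$
and the map
$$y_i\longmapsto R_iB-z+J_iz.$$

The norm of $z$ and its Lipschitz constant in $y$ are $O(\rho)$. Those of $\varphi(y_i)$ are $O(\delta^2)$ and $O(\delta)$, respectively. Choose $\delta$ small and then $\rho$ small. The map is then a contraction of the ball, uniformly in $n$ and $\lambda\in\mathcal D$. We may also arrange that $\|y_i\|,\|z\|,\|B\|\le1$.

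Denote the fixed point by $(y^*,z^*)$. It is holomorphic in $\lambda$ and real for real arguments. It satisfies (13) exactly, because $R_iB$ does not involve $\xi_i$ and $J_iz$ vanishes at $\xi_i=0$. The corresponding values of $Q$ and $P$ are
$$Q^*=0,\qquad P^*=\frac1n\sum_iR_iB-B=-\Pi B.$$
Thus $P^*=0$ whenever some $\xi_i=0$. We require $r\le\rho$, so that $|P^*|\le1$ on $[0,r]^n$.

### Step 3: The imbalance of the reference solution

Let $\bar\xi=\frac1n\sum_i\xi_i$ and $\psi(u)=(1+u)\log(1+u)-u$. At $\lambda=0$ we have $\varphi=0$ and $z^*=\log(1+\bar\xi)$. Therefore
$$B=\psi(\bar\xi)-\sum_i\big[\psi(\bar\xi)-\psi(\bar\xi-\xi_i/n)\big],\qquad P^*=(n-1)\,\Pi[\psi(\bar\xi)].$$

Let $q(\lambda)$ be the value of $P^*$ at $\xi=(r,\dots,r)$. The value of $\Pi f$ at this point is the integral of $\partial_1\cdots\partial_nf$ over $[0,r]^n$. Since $\psi^{(n)}(u)=(-1)^n(n-2)!\,(1+u)^{1-n}$,
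$$|q(0)|\ge\frac{(n-1)!}{n^n}\,r^n(1+r)^{1-n}\ge(r/12)^n.$$

The function $q$ is holomorphic and bounded by one on $\mathcal D$. The two-constants theorem [17] gives
$$|q(0)|\le\Big(\max_{[a,b']}|q|\Big)^{\eta_0},$$
where $\eta_0>0$ is the harmonic measure of $[a,b']$ at $0$ in $\mathcal D\setminus[a,b']$. We can therefore fix $\lambda\in[a,b']$ with
$$|q(\lambda)|\ge(r/12)^{n/\eta_0}.\tag{14}$$

### Step 4: Comparison with the mechanism

Call user $i$ *active* at $\xi$ if $\xi_i>0$. Let $m_k$ be the supremum of $|z-z^*|$ and of all $|y_i-y_i^*|$ over profiles with at most $k$ active users. Put $m_{-1}=0$ and $l_k=\max\{n-k,1\}$.

We claim that there are constants $C_1\ge1$ and $c_0\in(0,1)$ such that
$$m_k\le C_1\frac n{l_k}(m_{k-1}+\epsilon)\qquad\text{whenever the right side is at most }c_0.\tag{15}$$

Over profiles with at most $k$ active users, let $Z$ be the supremum of $|z-z^*|$. Let $Y$ be the supremum of $|y_i-y_i^*|$ for active $i$, with $Y=0$ if $k=0$. We know that $Z\le2$. Subtracting the two versions of (13) gives
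$$Y\le2m_{k-1}+(1+2r)Z+\epsilon.$$
In particular, $Y$ is bounded by an absolute constant.

Only active users enter the sum in $Q$, and their coefficients satisfy $\xi_i\le r$. From $|Q-Q^*|\le\epsilon$ we obtain
$$Z\le C_2(\epsilon+rY),$$
with $C_2$ independent of $r$ and $\lambda$. We fix $r$, before choosing $\lambda$, so small that $4C_2r\le1$. The last two inequalities then yield
$$Y,Z=O(m_{k-1}+\epsilon).$$

Suppose that the profile has an inactive user. Then it has at least $l_k$ of them, and $P^*=0$. By equal treatment, the inactive users share one value of $y_i$. By symmetry, they also share one value of $y_i^*$. The bound $|P|\le\epsilon$ therefore gives
$$\frac{l_k}{n}\,\big|e^{\lambda y_i}-e^{\lambda y_i^*}\big|=O(\epsilon+Y+Z).$$
Since $|y_i^*|\le1$, we can take logarithms when $c_0$ is small. This proves (15).

Finally,
$$\prod_{k=0}^n\frac n{l_k}=\frac{n^{n+1}}{n!}\le ne^n.$$
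Iterating (15) gives a constant $C_3$ such that either $C_3^n\epsilon>c_0$ or $m_n\le C_3^n\epsilon\le c_0$. In the second case, comparing $P$ and $P^*$ at $(r,\dots,r)$ gives
$$|q(\lambda)|\le\epsilon+O(m_n)=O(C_3^n\epsilon).$$
By (14), in either case $\epsilon\ge e^{-C_4n}$ for a constant $C_4$. Since $\epsilon=C_0(\sqrt\omega+\beta)$, it follows that $\omega+\beta\ge e^{-Cn}$. ∎
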